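\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\be}{\bm e}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bV}{\bm V}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\KP}{\mathcal K\widehat{\mathcal P}^{-1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\title{Accuracy limits the robustness of a grad-div preconditioner for
$Q_1$--$Q_1$ discretizations of the Oseen problem on square grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
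He and Olshanskii proved that their block triangular preconditioner for
grad-div stabilized equal-order discretizations of the Oseen problem is robust
in the viscosity $\nu$ if the grad-div parameter $\gamma$ is of order
$\nu^{-1}$. This paper determines how far $\gamma$ can be lowered, and what
robustness costs in accuracy, for projection-stabilized $Q_1$--$Q_1$ elements
on uniform grids of the unit square. GMRES iterations are counted in the worst
case over winds of unit maximum norm and over initial residuals. The count is
bounded if and only if $1+\gamma\gtrsim\min\{\nu^{-1},h^{-1}\}$. The gain for
$h>\nu$ comes from locking: no choice of $\gamma$ gives both a bounded count
and a convergent velocity for a fixed smooth vortex unless the mesh P\'eclet
number $\Pe=h/\nu$ tends to zero. For each fixed $\Pe\ge2$ and all sufficiently
fine grids, the smallest count compatible with a prescribed small velocity
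error lies between multiples of $\Pe/\log\Pe$ and $\Pe\log\Pe$. The lower bound
uses winds made of many rigid vortices.
\end{abstract}

\noindent\textbf{Key words.} Oseen problem, grad-div stabilization, equal-order
elements, locking, GMRES, lower bounds

\noindent\textbf{AMS subject classifications.} 65F08, 65F10, 65N30

\section{Introduction}

The grad-div term $\gamma(\dv\bu,\dv\bv)$ has two roles in the numerical
solution of the Oseen problem. It improves mass conservation, and it brings the
pressure Schur complement close to a scaled mass matrix. The second role
underlies the augmented Lagrangian (AL) preconditioner of Benzi and
Olshanskii~\cite{BO06} and its grad-div variants~\cite{HR13,OZ22}. For inf-sup
stable elements, field-of-values analysis guarantees a GMRES rate independent
of the viscosity $\nu$ when $\gamma\sim\nu^{-1}$~\cite{BO11}.

Equal-order elements have received less attention. An algebraic augmentation
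was given in~\cite{BOW11}. More recently, He and Olshanskii~\cite{HO} combined
the grad-div term with a pressure stabilization scaled by $(\nu+\gamma)^{-1}$.
For every divergence-free wind of unit maximum norm and
$\gamma\lesssim\nu^{-1}$, they proved that the preconditioned GMRES residuals
satisfy, in a natural norm,
\begin{equation}\label{eq:HO}
 \|r_k\|\le\bigl(1-c\,\nu(\nu+\gamma)\bigr)^{k/2}\|r_0\|.
\end{equation}
This bound again asks for $\gamma\sim\nu^{-1}$. Their experiments use
$\gamma=0.1$ out of concern for accuracy, and the iteration counts still depend
little on $\nu$ and on the mesh size $h$. One may therefore ask whether
\eqref{eq:HO} can be improved so far that some $\gamma$ is provably good for
both the solver and the discretization.

The effect of $\gamma$ on accuracy alone is well studied for inf-sup stable
pairs~\cite{OR04,JJLR14}, and it is classical that bilinear elements lock under
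a large divergence penalty~\cite{MH78,BS92}. We are not aware of earlier work
that follows this locking into the convergence rate of the solver, or that
bounds the iteration count from below over all parameters that preserve
accuracy.

We do so for the lowest-order method tested in~\cite{HO}: $Q_1$--$Q_1$ elements
with the stabilization of Dohrmann and Bochev~\cite{DB04} and exact block
solves. We work on uniform grids of the unit square. Let $k_*$ be the number of
GMRES steps needed to halve the residual, in the worst case over winds and
initial residuals. The analysis shows that the two stabilizations together act
on a smooth vortex like an extra viscosity
$\nu_h=h^2\bigl(\nu+\gamma+(\nu+\gamma)^{-1}\bigr)$. The solver benefits from
$\nu+\nu_h$, whereas accuracy requires $\nu_h\ll\nu$.

There are three main results.
(i)~The quantity $\nu(\nu+\gamma)$ in the field-of-values bound behind
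\eqref{eq:HO} can be replaced by $\min\{1,(\nu+\gamma)(\nu+\nu_h)\}$. One
smooth wind attains this order for all $\nu\le1$, $\gamma$ and $h$
(Theorem~\ref{thm:fov}).
(ii)~If $\beta=\gamma h\in(0,1]$, then $k_*\lesssim\beta^{-1}\log(e/\beta)$
however small $\nu$ is. For fixed $\beta$, $\nu\le\beta h$ and sufficiently
small $h$, this is sharp up to a factor $\log^2(e/\beta)$. Moreover, $k_*$ is
bounded exactly when $1+\gamma\gtrsim\min\{\nu^{-1},h^{-1}\}$
(Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:iff}).
(iii)~Fix the mesh P\'eclet number $\Pe=h/\nu\ge2$ and a small tolerance for
the velocity error on one smooth vortex. On all sufficiently fine grids, every
$\gamma$ that meets the tolerance has $k_*\gtrsim\Pe/\log\Pe$, and some such
$\gamma$ has $k_*=O(\Pe\log\Pe)$ (Theorem~\ref{thm:main}). For that $\gamma$,
estimate \eqref{eq:HO} gives $O(\Pe^2)$. In this regime it can thus be improved
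by a square root and, up to logarithms, no further.

The upper bound in (ii) uses a singular value estimate of Moret~\cite{Mo97} and
Blechta~\cite{Bl21}. The main work is in the lower bound. There we construct
winds, depending on $\nu$, $\gamma$ and $h$, that give the preconditioned Schur
complement asymptotically prescribed small eigenvalues.

Section~\ref{sec:fe} describes the discretization and the dissipation hidden in
it. Section~\ref{sec:alg} treats the field of values and constructs the winds.
GMRES is analyzed in section~\ref{sec:gmres}, and its cost is weighed against
accuracy in section~\ref{sec:acc}. Section~\ref{sec:con} lists what remains
open.

\section{Finite element formulation}\label{sec:fe}

Let $\Omega=(0,1)^2$ and $0<\nu\le1$. The Oseen problem is
\begin{equation}\label{eq:oseen}
 -\nu\Delta\bu+(\ba\cdot\nabla)\bu+\nabla p=\bm f,\quad \dv\bu=0
 \quad\text{in }\Omega,\qquad \bu=0\quad\text{on }\partial\Omega .
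\end{equation}
A \emph{wind} is a divergence-free field $\ba$ with $\|\ba\|_{L^\infty}\le1$.
We denote by $\mathcal A$ the set of winds in $C_c^\infty(\Omega)^2$ with
$\|\ba\|_{L^\infty}=1$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$
product and norm, $\|\cdot\|_k$ for the $H^k$ norm, and
$\nabla^\perp=(-\partial_y,\partial_x)$. Constants implied by $\lesssim$,
$\gtrsim$ and $\simeq$ are absolute.

Divide $\Omega$ into equal squares of side $h\le1/2$. Let
$\bV_h\subset H_0^1(\Omega)^2$ and $Q_h\subset L_0^2(\Omega)$ consist of the
continuous piecewise bilinear functions. Let $I_h$ be nodal interpolation and
$\Pi$ the elementwise mean. The pressure stabilization is
$s(p,q)=(p-\Pi p,q-\Pi q)$. Scaling and the Poincar\'e inequality give
\begin{equation}\label{eq:s}
 h^2\|q\|^2\lesssim h^2\|\nabla q\|^2\simeq s(q,q)\le\|q\|^2
 \qquad\forall q\in Q_h,
\end{equation}
and it is known~\cite{BDG06} that
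\begin{equation}\label{eq:infsup}
 \|q\|\lesssim\sup_{0\ne\bv\in\bV_h}\frac{(q,\dv\bv)}{\|\nabla\bv\|}
 +s(q,q)^{1/2}\qquad\forall q\in Q_h .
\end{equation}
For $\gamma\ge0$ we use the abbreviations
\[
 \sigma=\nu+\gamma,\qquad \kappa=\nu+\frac{\gamma h^2}{12},\qquad
 \nu_h=h^2(\sigma+\sigma^{-1}),\qquad \varepsilon=\sigma(\nu+\nu_h).
\]
They satisfy
\begin{equation}\label{eq:par}
 \sigma h^2/12\le\kappa\le\sigma,\qquad
 \sigma\kappa+h^2\le\varepsilon\lesssim\sigma\kappa+h^2 .
\end{equation}
Define
\[
 (\bu,\bv)_*=\nu(\nabla\bu,\nabla\bv)+\gamma(\dv\bu,\dv\bv),\qquad
 a_\gamma(\bu,\bv)=(\bu,\bv)_*+(\ba\cdot\nabla\bu,\bv).
\]
On $H_0^1(\Omega)^2$ the convection term is skew-symmetric,
$\|\bv\|\le\|\nabla\bv\|$, and
$\sigma\|\dv\bv\|^2\le\|\bv\|_*^2\le\sigma\|\nabla\bv\|^2$. The method
of~\cite{HO} seeks $\bu_h\in\bV_h$ and $p_h\in Q_h$ with
\begin{equation}\label{eq:fem}
 a_\gamma(\bu_h,\bv)-(p_h,\dv\bv)=(\bm f,\bv),\qquad
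 (\dv\bu_h,q)+\sigma^{-1}s(p_h,q)=0
\end{equation}
for all $\bv\in\bV_h$ and $q\in Q_h$.

The first lemma is the splitting behind reduced integration~\cite{MH78}. It
shows that the grad-div term contains a fourth-order viscosity.

\begin{lemma}\label{lem:split}
For $\bv,\bw\in\bV_h$,
\begin{equation}\label{eq:split}
 (\dv\bv,\dv\bw)=(\Pi\dv\bv,\Pi\dv\bw)
 +\frac{h^2}{12}(\partial_{xy}\bv,\partial_{xy}\bw).
\end{equation}
If $\hat\bv_{il}$ are the coefficients of $\bv$ in the orthonormal basis
$2\sin(i\pi x)\sin(l\pi y)$, $i,l\ge1$, then
\begin{equation}\label{eq:sine}
 \|\partial_{xy}\bv\|^2=\pi^4\sum_{i,l}(il)^2|\hat\bv_{il}|^2
 \ge\|\nabla\bv\|^2 .
\end{equation}
In particular, $\|\bv\|_*^2\ge\kappa\|\nabla\bv\|^2$.
\end{lemma}

\begin{proof}
On an element with center $(x_K,y_K)$ the vector $\partial_{xy}\bv$ is constant
and
\begin{equation}\label{eq:local}
 \dv\bv=\Pi\dv\bv+(y-y_K)\partial_{xy}v_1+(x-x_K)\partial_{xy}v_2 .
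\end{equation}
The functions $1$, $y-y_K$ and $x-x_K$ are orthogonal there, which gives
\eqref{eq:split}. Each component of $\bv$ is a sum of products of
$H_0^1(0,1)$ functions, so its sine series can be differentiated termwise once
in each variable. Finally, $\pi^4(il)^2\ge\pi^2(i^2+l^2)$.
\end{proof}

By mollification, \eqref{eq:sine} also holds for compactly supported $H^1$
fields with $\partial_{xy}\bv\in L^2$.

\begin{lemma}\label{lem:int}
If $\bv\in C_c^\infty(\Omega)^2$ is divergence free and $q\in Q_h$, then
\[
 \|I_h\bv\|_*\lesssim\kappa^{1/2}\|\bv\|_2,\qquad
 \|\Pi\dv I_h\bv\|\lesssim h^2\|\bv\|_3,\qquad
 |(q,\dv I_h\bv)|\lesssim h^2\|\bv\|_3\|q\| .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\|\dv(I_h\bv-\bv)\|\lesssim h\|\bv\|_2$. For a
quadratic polynomial $f$, the gradient of $f-I_hf$ has zero mean on each
element, so the Bramble--Hilbert lemma gives the second bound. Since
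$\partial_{xy}I_h\bv=\Pi\partial_{xy}\bv$, identity \eqref{eq:local} yields
\[
 (q,\dv I_h\bv)=(q,\Pi\dv I_h\bv)+\frac{h^2}{12}
 \bigl\{(\partial_yq,\Pi\partial_{xy}v_1)
 +(\partial_xq,\Pi\partial_{xy}v_2)\bigr\}.
\]
Dropping $\Pi$ changes the expression in braces by at most a multiple of
$h\|\bv\|_3\|\nabla q\|\lesssim\|\bv\|_3\|q\|$. Integration by parts then gives
the third bound.
\end{proof}

Our test problem is a standing vortex of the kind used in~\cite{GC90}. Fix
$\psi^\circ\in C_c^\infty(\Omega)$, radial about the center of $\Omega$, such
that $\bu^\circ=\nabla^\perp\psi^\circ$ belongs to $\mathcal A$. The field
$\bu^\circ\cdot\nabla\bu^\circ$ is radial, so
\begin{equation}\label{eq:vortex}
 \bu^\circ\cdot\nabla\bu^\circ+\nabla p^\circ=0
\end{equation}
for a smooth $p^\circ\ne0$ with zero mean and compactly supported gradient.
For every $\nu$, the pair $(\bu^\circ,p^\circ)$ solves \eqref{eq:oseen} with
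$\ba=\bu^\circ$ and $\bm f=-\nu\Delta\bu^\circ$. We call this the \emph{vortex
problem}.

\section{Algebraic problem and spectrum of the Schur complement}
\label{sec:alg}

Let $A_\gamma$, $A_s$, $B$, $C$ and $M$ be the matrices of $a_\gamma$,
$(\cdot,\cdot)_*$, $-(q,\dv\bv)$, $\sigma^{-1}s$ and the $L^2$ product on
$Q_h$. As in~\cite{HO}, set $S=BA_\gamma^{-1}B^T+C$,
$\widehat S=\sigma^{-1}M+C$, and
\begin{equation}\label{eq:blocks}
 \mathcal K=\begin{pmatrix}A_\gamma&B^T\\B&-C\end{pmatrix},\quad
 \widehat{\mathcal P}=\begin{pmatrix}A_\gamma&B^T\\0&-\widehat S\end{pmatrix},
 \quad\text{so that}\quad
 \KP=\begin{pmatrix}I&0\\BA_\gamma^{-1}&S\widehat S^{-1}\end{pmatrix}.
\end{equation}
We write $\langle\cdot,\cdot\rangle_F=\langle F\cdot,\cdot\rangle$ for weighted
Euclidean products. Residuals are measured in the $\mathcal M^{-1}$ norm, where
$\mathcal M=\operatorname{diag}(A_s,\widehat S)$. Estimate \eqref{eq:HO} is
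derived in~\cite{HO} from the bound $\mu\gtrsim\nu\sigma$ for
\[
 \mu=\min_{z\ne0}\frac{\langle\KP z,z\rangle_{\mathcal M^{-1}}}
 {\langle z,z\rangle_{\mathcal M^{-1}}}.
\]

We identify pressures with their coefficient vectors and study
$T=\widehat S^{-1}S$ in the inner product
\[
 [p,q]=(p,q)+s(p,q)=\sigma\langle\widehat Sp,q\rangle,\qquad |p|=[p,p]^{1/2}.
\]
If $\bw=\bw(p)\in\bV_h$ is defined by the first equation below, then $Tp$ is
given by the second:
\begin{equation}\label{eq:T}
 a_\gamma(\bw,\bv)=(p,\dv\bv)\quad\forall\bv\in\bV_h,\qquad
 [Tp,q]=\sigma(\dv\bw,q)+s(p,q)\quad\forall q\in Q_h .
\end{equation}
The next lemma rearranges arguments from~\cite{HO}. The change that matters
is that \eqref{eq:key} retains the $L^2$ norm of $\bw$.

\begin{lemma}\label{lem:T}
There is an absolute constant $C_0\ge1$ such that, for every wind, every
$p\in Q_h$ and every velocity residual $v$,
\begin{gather}
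 |Tp|^2\le[Tp,p]=\sigma\|\bw\|_*^2+s(p,p)\le|p|^2,\label{eq:en}\\
 |p|^2\le C_0\bigl([Tp,p]+\|\ba\|_{L^\infty}^2\|\bw\|^2\bigr),\label{eq:key}\\
 |\langle BA_\gamma^{-1}v,p\rangle|\le
 \|v\|_{A_s^{-1}}\langle Sp,p\rangle^{1/2}.\label{eq:cross}
\end{gather}
\end{lemma}

\begin{proof}
Taking $\bv=\bw$ and $q=p$ in \eqref{eq:T} gives the equality in
\eqref{eq:en}. Taking $q=Tp$ gives
$|Tp|^2\le\sigma^2\|\dv\bw\|^2+s(p,p)\le[Tp,p]$, and hence $|Tp|\le|p|$. Next,
\[
 (p,\dv\bv)=(\bw,\bv)_*-(\ba\cdot\nabla\bv,\bw)\le
 \bigl(\sigma^{1/2}\|\bw\|_*+\|\ba\|_{L^\infty}\|\bw\|\bigr)\|\nabla\bv\|,
\]
so \eqref{eq:infsup} implies \eqref{eq:key}. For \eqref{eq:cross}, note that
$\|A_\gamma^{-T}B^Tp\|_{A_s}^2=\langle BA_\gamma^{-1}B^Tp,p\rangle
\le\langle Sp,p\rangle$.
\end{proof}

\begin{theorem}\label{thm:fov}
Let $\eta=\min_{p\ne0}[Tp,p]/|p|^2$. For every wind,
$\mu\simeq\eta\gtrsim\min\{1,\varepsilon\}$. For $\ba=\bu^\circ$ one has
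$\mu\simeq\min\{1,\varepsilon\}$.
\end{theorem}

\begin{proof}
For $z=(v,\widehat Sp)$, estimate \eqref{eq:cross} gives
\[
 \langle\KP z,z\rangle_{\mathcal M^{-1}}
 =\|v\|_{A_s^{-1}}^2+\langle BA_\gamma^{-1}v,p\rangle+\langle Sp,p\rangle
 \ge\tfrac12\bigl(\|v\|_{A_s^{-1}}^2+\langle Sp,p\rangle\bigr).
\]
Since $\eta\le1$ and $v=0$ is allowed, $\eta/2\le\mu\le\eta$. By
Lemma~\ref{lem:split} and \eqref{eq:en},
$\|\bw\|^2\le(\sigma\kappa)^{-1}[Tp,p]$, so \eqref{eq:key} gives
$\eta\gtrsim\min\{1,\sigma\kappa\}$. Also $\eta\gtrsim h^2$ by \eqref{eq:s} and
\eqref{eq:en}. The lower bound now follows from \eqref{eq:par}.

For the upper bound we may assume that $h$ is small, because
$\varepsilon\ge h^2$. Let $\ba=\bu^\circ$, and let $p$ be $I_hp^\circ$ minus
its mean. Then $|p|\simeq1$ and $s(p,p)\lesssim h^2$. By \eqref{eq:vortex},
\[
 a_\gamma(\bw-I_h\bu^\circ,\bv)=-(I_h\bu^\circ,\bv)_*+(p-p^\circ,\dv\bv)
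 +(\ba\cdot\nabla\bv,I_h\bu^\circ-\bu^\circ).
\]
The last two terms are bounded by a multiple of
$h^2\|\nabla\bv\|\le h^2\kappa^{-1/2}\|\bv\|_*$. With
$\bv=\bw-I_h\bu^\circ$ and Lemma~\ref{lem:int} we get
$\|\bw\|_*^2\lesssim\kappa+h^4/\kappa$. Hence
$[Tp,p]\lesssim\sigma\kappa+h^2\le\varepsilon$ by \eqref{eq:par}.
\end{proof}

A small $\mu$ does not force slow convergence, since GMRES can remove a few
outlying eigenvalues quickly. For a lower bound we need many of them, in the
right places.

\subsection{An inverse eigenvalue problem}

In a rigidly rotating disc, convection turns any swirl into a gradient. A swirl
can therefore balance a radial pressure with little dissipation, and this
produces a small eigenvalue of $T$. We use many such discs. To decouple them,
we fill the space between them with a rapidly alternating shear.

Consider a sequence of parameters $(\nu,\gamma,h)$ and numbers $\zeta$, with
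the index suppressed, such that
\begin{equation}\label{eq:seq}
 \sigma\kappa\le\zeta\le1,\qquad \zeta\to\zeta_0,\qquad
 \frac\nu\kappa\to\theta,\qquad \frac{h^2}\zeta\to0,\qquad
 \rho:=\Bigl(\frac{\kappa\zeta}\sigma\Bigr)^{1/2}\to0 .
\end{equation}
Put $\tau=(\sigma\kappa/\zeta)^{1/2}\le1$ and $\ell=\rho^{1/4}\le1$. Then, using
\eqref{eq:par},
\begin{equation}\label{eq:scal}
 \kappa/\tau=\rho,\qquad \sigma/\tau=\zeta/\rho,\qquad
 h^2/\rho\le(12h^2/\zeta)^{1/2}\to0 .
\end{equation}
Fix finitely many disjoint closed discs in $\Omega$, and let $\Omega_0$ be the
rest of $\Omega$. Let the function $\omega$ vanish in $\Omega_0$ and equal a
nonzero constant on each disc, of modulus at most the inverse radius. With
$\chi=\frac12\operatorname{dist}(\cdot,\mathbb R^2\setminus\Omega_0)$, define
\begin{equation}\label{eq:wind}
 \ba=\tau\bb,\qquad
 \bb=\bb_0+\nabla^\perp\bigl(\ell\chi\sin(y/\ell)\bigr).
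\end{equation}
Here $\bb_0=\omega\,(-(y-y_c),\,x-x_c)$ on the disc with center $(x_c,y_c)$,
and $\bb_0=0$ in $\Omega_0$. The field $\bb$ has a Lipschitz stream function
that vanishes on $\partial\Omega$, and $\|\bb\|_{L^\infty}\le1$. Moreover,
$\bb\rightharpoonup\bb_0$ weakly-$*$ in $L^\infty$.

To describe the limit problem, let
\[
 d(\psi,\phi)=\theta(\nabla\nabla^\perp\psi,\nabla\nabla^\perp\phi)
 +(1-\theta)(\partial_{xy}\nabla^\perp\psi,\partial_{xy}\nabla^\perp\phi),
\]
where the second term is omitted if $\theta=1$. Let $Z$ consist of all
$\psi\in H^2(\Omega)$ that vanish in $\Omega_0$, are radial on each disc, and
satisfy $d(\psi,\psi)<\infty$. By \eqref{eq:sine}, $d$ controls the $H^2$ norm,
so $(Z,d)$ is a Hilbert space compactly embedded in $L^2$. The smooth elements
supported in the open discs are dense in $Z$: shrink each piece toward its
center and apply a radial mollifier. For $g\in L_0^2(\Omega)$ define
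$\psi\in Z$ and $Xg\in L^2_0(\Omega)$ by
\begin{equation}\label{eq:X}
 d(\psi,\phi)=(g,\omega\phi)\quad\forall\phi\in Z,\qquad
 Xg=\zeta_0g+\omega\psi-\int_\Omega\omega\psi .
\end{equation}
The operator $X-\zeta_0I$ is compact and self-adjoint.

\begin{lemma}\label{lem:limit}
Assume \eqref{eq:seq}, and let $X_h=\zeta T^{-1}$ for the wind \eqref{eq:wind}.
If $g_h\in Q_h$ and $g_h\rightharpoonup g$ in $L^2$, then
$X_hg_h\rightharpoonup Xg$. If moreover $g=0$, then
$\limsup|X_hg_h|\le C_0\zeta_0\limsup|g_h|$. The same holds for complex-valued
$g_h$.
\end{lemma}

\begin{proof}
Let $g_h$ be real. Constants in $O(\cdot)$ may depend on $\sup|g_h|$ and on
fixed test functions. Put $p_h=X_hg_h$ and $\bu_h=\tau\bw(p_h)$. By
\eqref{eq:scal}, equations \eqref{eq:T} become
\begin{align}
 \rho\kappa^{-1}(\bu_h,\bv)_*+(\bb\cdot\nabla\bu_h,\bv)&=(p_h,\dv\bv),
 \label{eq:A}\\
 \rho^{-1}(\dv\bu_h,q)+\zeta^{-1}s(p_h,q)&=[g_h,q].\label{eq:B}
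\end{align}
The second equation holds trivially for constant $q$, so $q$ need not have zero
mean. From \eqref{eq:en} and \eqref{eq:key},
\begin{equation}\label{eq:apriori}
 \kappa^{-1}\|\bu_h\|_*^2+\zeta^{-1}s(p_h,p_h)=[g_h,p_h],\qquad
 |p_h|^2\le C_0\bigl(\zeta[g_h,p_h]+\|\bu_h\|^2\bigr).
\end{equation}
Since $\|\bu_h\|^2\le\|\nabla\bu_h\|^2\le\kappa^{-1}\|\bu_h\|_*^2$, we get
$|p_h|\le2C_0|g_h|$, and every term in \eqref{eq:apriori} is bounded. Pass to a
subsequence with $p_h\rightharpoonup p$ in $L^2$ and with $\bu_h\to\bu$ weakly
in $H_0^1$ and strongly in $L^2$. If $\theta<1$, then
$\partial_{xy}\bu\in L^2$ by \eqref{eq:split}. We identify $(\bu,p)$ in five
steps.

\emph{Step 1: the divergence.}
Let $q\in C^\infty(\overline\Omega)$ and test \eqref{eq:B} with $I_hq$. Since
$s(I_hq,I_hq)=O(h^2)$ and $s(p_h,p_h)=O(\zeta)$,
\begin{equation}\label{eq:divlim}
 \rho^{-1}(\dv\bu_h,q)=[g_h,I_hq]+O(h\zeta^{-1/2})+O(h^2/\rho)\to(g,q).
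\end{equation}
In particular $\dv\bu=0$. The functions
$D_h=(\sigma/\tau)\dv\bu_h=(\zeta/\rho)\dv\bu_h$ satisfy
$\|D_h\|^2\le\zeta\kappa^{-1}\|\bu_h\|_*^2=O(1)$. Hence
$D_h\rightharpoonup\zeta_0g$.

\emph{Step 2: the inviscid balance.}
For $\bv\in C_c^\infty(\Omega)^2$, test \eqref{eq:A} with $I_h\bv$. The first
term equals $(D_h,\dv I_h\bv)+O(\nu/\tau)$, and $\nu/\tau\le\rho$. The second
equals $-(\bb\cdot\nabla I_h\bv,\bu_h)$ and tends to
$-(\bb_0\cdot\nabla\bv,\bu)$. Therefore
\begin{equation}\label{eq:euler}
 \bb_0\cdot\nabla\bu+\nabla P=0\quad\text{in }\Omega,\qquad P:=p-\zeta_0g .
\end{equation}
Thus $P\in H^1(\Omega)$, and $P$ equals a constant $P_0$ on the connected set
$\Omega_0$.

\emph{Step 3: inside a disc.}
Use polar coordinates $(r,\vartheta)$ about the center. Equation
\eqref{eq:euler} reads $\omega\partial_\vartheta\bu=-\nabla P$, where
$\partial_\vartheta$ acts on Cartesian components. Taking curl and divergence
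and using $\dv\bu=0$, we find
\[
 \partial_\vartheta\curl\bu=0,\qquad \Delta P=\omega\curl\bu .
\]
Since $P=P_0$ on the circle, $P$ is radial and belongs to $H^2$ of the disc.
Then $\partial_\vartheta\nabla^\perp P=-\nabla P$, so the components of
$\bu-\omega^{-1}\nabla^\perp P$ are radial. This field has zero divergence and
curl, so its components are also harmonic, and hence constant. We obtain
\begin{equation}\label{eq:disc}
 \bu=\bm c+\omega^{-1}\nabla^\perp P,\qquad \bm c\in\mathbb R^2 .
\end{equation}
In particular, on the disc $u_1$ is even in $x-x_c$ and $u_2$ is even in
$y-y_c$.

\emph{Step 4: between the discs.}
We use an oscillating test function, as in homogenization~\cite{MT97}. For
$\phi\in C_c^\infty(\Omega_0)$ let
$\bv=\nabla^\perp(\ell\phi\sin(y/\ell))$, so that $\|\bv\|_3=O(\ell^{-3})$.
Testing \eqref{eq:A} with $I_h\bv$ and using Lemma~\ref{lem:int} and
$\|\bv-I_h\bv\|\lesssim h^2\|\bv\|_2$ gives
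\[
 (\bb\cdot\nabla\bu_h,\bv)=O\bigl((\rho+h^2)\ell^{-3}\bigr)=O(\ell).
\]
Uniformly in $\Omega_0$, we have $\bb=(-\chi\cos(y/\ell),0)+O(\ell)$ and
$\bv=(-\phi\cos(y/\ell),0)+O(\ell)$. Integration by parts in $x$ therefore
yields
\[
 (\bb\cdot\nabla\bu_h,\bv)
 =-\int_\Omega\cos^2(y/\ell)\,\partial_x(\chi\phi)\,u_{h,1}+O(\ell)
 \to\frac12\int_\Omega\chi\phi\,\partial_xu_1 .
\]
As $\chi>0$ in $\Omega_0$, it follows that $\partial_xu_1=0$ there, and then
also $\partial_yu_2=0$.

On almost every horizontal line, $u_1$ is absolutely continuous, vanishes at
$x=0$, and is constant on each segment in $\Omega_0$. By Step~3 it takes equal
values at the two ends of each chord of a disc. Hence $u_1=0$ in $\Omega_0$.
Vertical lines give $u_2=0$ in $\Omega_0$. Thus $\bu$ has zero trace on each
circle, and averaging \eqref{eq:disc} over the circle gives $\bm c=0$.
Consequently $\bu=\nabla^\perp\psi$ with $\psi\in Z$ and $P=P_0+\omega\psi$.

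\emph{Step 5: the equation for $\psi$.}
Let $\phi\in Z$ be smooth and supported in the open discs, and let
$\bv=\nabla^\perp\phi$. Then $\bb\cdot\nabla\bv=-\nabla(\omega\phi)$, and so
$(\bb\cdot\nabla\bu_h,I_h\bv)=-(\dv\bu_h,\omega\phi)+O(h^2)$. Test \eqref{eq:A}
with $I_h\bv$ and divide by $\rho$. By Lemma~\ref{lem:int} and
\eqref{eq:divlim},
\[
 \kappa^{-1}(\bu_h,I_h\bv)_*=\rho^{-1}(\dv\bu_h,\omega\phi)+O(h^2/\rho)
 \to(g,\omega\phi).
\]
By \eqref{eq:split} and $\partial_{xy}I_h\bv=\Pi\partial_{xy}\bv$, the
left-hand side equals
\[
 \frac\nu\kappa(\nabla\bu_h,\nabla I_h\bv)
 +\Bigl(1-\frac\nu\kappa\Bigr)(\bu_h,\partial_{xy}\partial_{xy}\bv)
 +\frac\gamma\kappa(\Pi\dv\bu_h,\Pi\dv I_h\bv).
\]
The last term is $O((\gamma/\kappa)^{1/2}h^2)=O(h)$, and the sum of the first
two tends to $d(\psi,\phi)$. By density, $\psi$ solves \eqref{eq:X}. Since $P$
has zero mean, $p=Xg$.

The limit is unique, so the whole sequence converges. If $g=0$, then $\bu=0$
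and $\|\bu_h\|\to0$, and the inequality in \eqref{eq:apriori} gives the second
claim. For complex $g_h$, add this inequality for the real and imaginary parts.
\end{proof}

\begin{theorem}\label{thm:eig}
There is an absolute constant $c_1>0$ with the following property. Assume
\eqref{eq:seq}, and let $\xi_1,\dots,\xi_J$ be fixed numbers with
\[
 \xi_j>C_0\zeta_0\quad(1\le j\le J),\qquad \sum_{j=1}^J\xi_j^{1/2}\le c_1 .
\]
Then there are winds in $\mathcal A$, one for each member of the sequence, for
which $T$ has eigenvalues $\lambda_j=\zeta\,(\xi_j^{-1}+o(1))$, $1\le j\le J$.
\end{theorem}

\begin{proof}
For a disc of radius $\delta$ in $\Omega$, let $\Lambda(\delta)>0$ be the
minimum of $d(\phi,\phi)/\|\phi\|^2$ over radial $\phi\in H^2(\Omega)$
supported in that disc. It is attained by compactness. Rescaling a fixed bump
function gives $\Lambda(\delta)\le C_1\delta^{-6}$, with $C_1$ independent of
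$\theta$.

Choose integer powers $\delta_j$ of $2$ with
$(C_1\xi_j)^{1/2}\le\delta_j^2<4(C_1\xi_j)^{1/2}$, and take two squares of side
$4\delta_j$ for each $j$. If $c_1=(128\sqrt{C_1})^{-1}$, their total area is
less than one. They can then be placed in $\Omega$ as nonoverlapping dyadic
squares, the largest first. Put a concentric disc of radius $\delta_j$ in each
square, and on both discs with index $j$ set
\[
 \omega=\omega_j:=\bigl(\Lambda(\delta_j)(\xi_j-\zeta_0)\bigr)^{1/2}
 \in(0,\delta_j^{-1}].
\]
Let $f$ be a minimizer on the first of these two discs minus its translate to
the second. Then $f$ has zero mean, and
$d(f,\phi)=\Lambda(\delta_j)(f,\phi)$ for all $\phi\in Z$. By \eqref{eq:X},
$Xf=(\zeta_0+\omega_j^2/\Lambda(\delta_j))f=\xi_jf$.

We transfer this eigenvalue to $X_h$ by a standard argument of spectral
approximation~\cite{Ch83}. Let $\mathcal D\subset\{|z|>C_0\zeta_0\}$ be a small
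closed disc in $\mathbb C$, centered at $\xi_j$, that contains no other point
of the spectrum of $X$. We claim that $(z-X_h)^{-1}$ is eventually bounded on
$\partial\mathcal D$, uniformly along the sequence. Otherwise, along a
subsequence, there are $z_h\to z\in\partial\mathcal D$ and
$g_h\rightharpoonup g$ with $|g_h|=1$ and $|(z_h-X_h)g_h|\to0$.
Lemma~\ref{lem:limit} gives $(z-X)g=0$, so $g=0$. The same lemma then gives
$|z|=\lim|X_hg_h|\le C_0\zeta_0$, a contradiction.

Suppose now that $X_h$ has no eigenvalue in $\mathcal D$ along a subsequence.
By the maximum principle, $(\xi_j-X_h)^{-1}$ is uniformly bounded there. Take
$f_h\in Q_h$ with $f_h\to f$. A weak limit point $g$ of $(\xi_j-X_h)^{-1}f_h$
satisfies $(\xi_j-X)g=f$, whence $\|f\|^2=(g,(\xi_j-X)f)=0$. This is false.
Since $\mathcal D$ can be arbitrarily small, $X_h=\zeta T^{-1}$ has an
eigenvalue $\xi_j+o(1)$.

It remains to replace \eqref{eq:wind} by a wind in $\mathcal A$. For fixed
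$(\nu,\gamma,h)$ the matrix $T$ depends continuously on the wind in the $L^2$
norm. Shrinking the stream function toward the center of $\Omega$ and
mollifying it approximates $\ba$ in $L^2$ by winds in $C_c^\infty(\Omega)^2$.
If such a wind has maximum norm below one, add a smooth eddy with arbitrarily
small support. A suitable amplitude, at most two, makes the maximum norm
exactly one.
\end{proof}

\section{Upper and lower bounds for GMRES}\label{sec:gmres}

We apply GMRES without restarts to $\KP$. Let $k_*=k_*(\nu,\gamma,h)$ be the
least $k$ such that
$\|r_k\|_{\mathcal M^{-1}}\le\frac12\|r_0\|_{\mathcal M^{-1}}$ for all
$\ba\in\mathcal A$ and all $r_0$, when GMRES minimizes this norm.

For the upper bound we use \cite[Lemma~4.3]{Bl21}, a variant of a result of
Moret~\cite{Mo97}. It states that for an invertible operator $T$ on a Hilbert
space and any scalar $\lambda$, the GMRES residuals satisfy
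\begin{equation}\label{eq:moret}
 |r_k|\le|r_0|\prod_{j=1}^k\mathsf s_j(I-\lambda T^{-1}),
\end{equation}
where $\mathsf s_1\ge\mathsf s_2\ge\dots$ are the singular values.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c\in(0,1)$ such that, for every wind and every
$r_0$,
\begin{equation}\label{eq:up1}
 \|r_{k+1}\|_{\mathcal M^{-1}}\le
 \sqrt2\,\bigl(1-c\min\{1,\varepsilon\}\bigr)^{k/2}\|r_0\|_{\mathcal M^{-1}} .
\end{equation}
If $\gamma>0$, $\beta=\min\{1,\gamma h\}$ and
$m=\lceil\beta^{-1}\log(e/\beta)\rceil$, then also
\begin{equation}\label{eq:up2}
 \|r_{k+1}\|_{\mathcal M^{-1}}\le
 \sqrt2\,(2e^2)^m(1-c)^{(k-m)/2}\|r_0\|_{\mathcal M^{-1}},\qquad k\ge m .
\end{equation}
In particular, $k_*\lesssim\beta^{-1}\log(e/\beta)$ for all $\nu\in(0,1]$.
\end{theorem}

\begin{proof}
By \eqref{eq:en}, $|(I-T)p|^2\le|p|^2-[Tp,p]\le(1-\eta)|p|^2$. Together with
\eqref{eq:blocks} and \eqref{eq:cross}, this shows that $(I-\KP)r_0$ has the
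form $(0,\widehat Sq)$ and norm at most $\sqrt2\|r_0\|_{\mathcal M^{-1}}$. On
such vectors $\KP$ acts by $q\mapsto Tq$, and the norm is $\sigma^{-1/2}|q|$.
It therefore suffices to estimate $k$ steps of GMRES for $T$. The polynomial
$(1-z)^k$ and Theorem~\ref{thm:fov} give \eqref{eq:up1}.

For \eqref{eq:up2}, order the vector-valued sine modes, two for each pair
$(i,l)$, by increasing product $il$. Let $t_j$ be the $j$th product. Then
$t_j\le j$ and
\[
 j\le2\sum_{i\le t_j}t_j/i\le2t_j\log(et_j).
\]
Since $\log(em)\le2\log(e/\beta)\le2\beta m$, it follows that
$\beta t_j\ge j/(4m)$ for $j\le m$.

Let $Q^j$ be the set of $p\in Q_h$ for which $\bw(p)$ is $L^2$-orthogonal to
the first $j-1$ modes. It is a subspace of codimension at most $j-1$. On $Q^j$,
Lemma~\ref{lem:split} gives $\sigma\|\bw\|_*^2\ge(\beta t_j)^2\|\bw\|^2$. With
\eqref{eq:en} and \eqref{eq:key} we obtain, for any positive
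$c\le(17C_0)^{-1}$,
\[
 [Tp,p]\ge c\,(j/m)^2|p|^2\qquad\forall p\in Q^j,\quad j\le m .
\]
Thus $c|p|\le(m/j)^2|Tp|$ on $Q^j$, and the min-max principle yields
$\mathsf s_j(I-cT^{-1})\le2(m/j)^2$ for $j\le m$. For $p\in Q^m$,
\[
 |Tp-cp|^2\le|Tp|^2-c[Tp,p]\le(1-c)|Tp|^2,
\]
so $\mathsf s_j(I-cT^{-1})\le(1-c)^{1/2}$ for $j\ge m$. Now apply
\eqref{eq:moret} and $m^m/m!\le e^m$.
\end{proof}

Eigenvalues do not determine the GMRES residuals for a given
$r_0$~\cite{GPS96}, but for a lower bound we are free to choose $r_0$. The
following auxiliary lemma does this with Bang's choice of signs~\cite{Ba51}.
The Lagrange weights in it are familiar from the normal case~\cite{LT04}.

\begin{lemma}\label{lem:bang}
Let a real matrix $\mathcal B$ have distinct nonzero eigenvalues
$\lambda_1,\dots,\lambda_{n+1}\in\mathbb C$, possibly among others, and put
$L_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$. For every inner product
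there is a real $r_0\ne0$ such that, in the induced norm,
\[
 \|\varphi(\mathcal B)r_0\|\ge
 2^{-1/2}\Bigl(\sum_j|L_j|^{1/2}\Bigr)^{-2}\|r_0\|
\]
for all real polynomials $\varphi$ of degree at most $n$ with $\varphi(0)=1$.
\end{lemma}

\begin{proof}
In this proof $\langle\cdot,\cdot\rangle$ is the given inner product. Let
$F_j\ne0$ be a complex linear functional with
$F_j(\mathcal Bx)=\lambda_jF_j(x)$. For real $x$ write
$F_j(x)=\langle x,e_j\rangle+\mathrm i\langle x,e_j'\rangle$, and scale $F_j$
so that $\|e_j\|=1\ge\|e_j'\|$. Put $t_j=|L_j|^{1/2}$ and choose the signs in
$r_0=\sum_j\pm t_je_j$ to maximize $\|r_0\|$. Reversing one sign cannot
increase the norm, so $|F_j(r_0)|\ge|\langle r_0,e_j\rangle|\ge t_j$. Hence
\[
 t_j|\varphi(\lambda_j)|\le|F_j(\varphi(\mathcal B)r_0)|
 \le\sqrt2\,\|\varphi(\mathcal B)r_0\| .
\]
Lagrange interpolation gives
$1=\sum_jL_j\varphi(\lambda_j)\le\sqrt2\,\|\varphi(\mathcal B)r_0\|\sum_jt_j$.
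It remains to note that $\|r_0\|\le\sum_jt_j$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_*>0$, and for each $n\ge2$ a number $h_n>0$,
with the following property. If
\[
 h\le h_n,\qquad \nu\le h_n,\qquad \varepsilon\le c_*(n\log n)^{-2},
\]
then there is a wind in $\mathcal A$ such that GMRES for $\KP$, in any inner
product, has $\|r_n\|>\frac12\|r_0\|$ for some real $r_0$. In particular,
$k_*>n$.
\end{theorem}

\begin{proof}
Let $y_1,\dots,y_{n+1}$ be the nodes $\alpha,\frac12,1^2,2^2,\dots,(n-1)^2$,
where $0<\alpha\le\frac14$, and let $L_j$ be their Lagrange weights at zero.
Uniformly in $n$, we have $L_1=1+O(\alpha)$ and $L_2=O(\alpha)$. For
$1\le i\le N=n-1$,
\[
 \prod_{l\le N,\;l\ne i}\frac{l^2}{|l^2-i^2|}
 =\frac{2\,(N!)^2}{(N-i)!\,(N+i)!}\le2,
\]
so the weight of the node $i^2$ is $O(\alpha i^{-4})$. We can therefore fix
$\alpha$, independently of $n$, such that $\sum_j|L_j|^{1/2}<1.1$.

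Since $\sum_jy_j^{-1/2}\lesssim\log n$, the numbers
$\xi_j=c_2/(y_j\log^2n)$ satisfy $\sum_j\xi_j^{1/2}\le c_1$ for an absolute
constant $c_2\in(0,1]$. Set $c_*=c_2/(2C_0)$ and
$\bar\zeta=c_*(n\log n)^{-2}$. Then $\bar\zeta\le1$ and $\xi_j>C_0\bar\zeta$
for all $j$.

Suppose that no $h_n$ exists. Then the conclusion fails along a sequence with
$h\to0$, $\nu\to0$ and $\varepsilon\le\bar\zeta$. Here $\gamma h\le1$, so
$\kappa\to0$. Take $\zeta=\max\{\sigma\kappa,h\}$. We have $h^2/\zeta\le h$ and
$\rho^2\le\max\{\kappa^2,h\}$, so a subsequence satisfies \eqref{eq:seq} with
$\zeta_0\le\bar\zeta$.

Theorem~\ref{thm:eig} provides winds in $\mathcal A$ for which $T$, and hence
$\KP$, has eigenvalues $c_2^{-1}\zeta\log^2n\,(y_j+o(1))$. Lagrange weights at
zero are continuous in the nodes and invariant under a common scaling. Thus
Lemma~\ref{lem:bang} eventually gives
$\|r_n\|\ge\|r_0\|/(1.21\sqrt2)>\frac12\|r_0\|$, a contradiction.
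\end{proof}

To compare the two theorems, fix $\beta\in(0,1]$ and let $\gamma=\beta/h$ and
$\nu\le\beta h$. Then $\varepsilon\lesssim\beta^2+h^2$. For $h$ small enough,
depending on $\beta$, we conclude that
\[
 \frac{1}{\beta\log(e/\beta)}\lesssim k_*\lesssim\frac{\log(e/\beta)}{\beta}.
\]

\begin{corollary}\label{cor:iff}
On any set of parameters $(\nu,\gamma,h)$ the following are equivalent:
{\rm(a)} $k_*$ is bounded; {\rm(b)} $\varepsilon$ is bounded away from zero;
{\rm(c)} $1+\gamma\ge c\min\{\nu^{-1},h^{-1}\}$ for some $c>0$.
\end{corollary}

\begin{proof}
Along a sequence, $\varepsilon\to0$ if and only if $\nu$, $h$, $\gamma\nu$ and
$\gamma h$ all tend to zero. So (b) and (c) are equivalent, and by
Theorem~\ref{thm:lower} $\varepsilon\to0$ implies $k_*\to\infty$. Conversely,
(b) implies (a) by \eqref{eq:up1}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} extends to the modified pressure convection-diffusion
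preconditioner of~\cite{HO} if one adds the assumption $\nu\le h_n\gamma$. We
take it in the form where $\widehat S^{-1}$ is replaced by
$M_s^{-1}=M^{-1}(\sigma A_p+N_p)A_p^{-1}$, with $A_p$ and $N_p$ the Laplace and
convection matrices on $Q_h$. In the proof we now have $\kappa/\sigma\to0$, so
we may take $\zeta=\bar\zeta$, and then $\tau/\sigma=\rho/\zeta\to0$. For the
wind \eqref{eq:wind},
\[
 \zeta S^{-1}M_s=X_h\,(\sigma\widehat S)^{-1}M\,(I+R)^{-1},\qquad
 R=\sigma^{-1}M^{-1}N_pA_p^{-1}M,\qquad \|Rq\|\le\frac\tau\sigma\|q\| .
\]
The map $(\sigma\widehat S)^{-1}M$ sends $g$ to the $g'$ with $[g',q]=(g,q)$
for all $q\in Q_h$. It does not increase $|\cdot|$ and preserves weak limits.
Hence Lemma~\ref{lem:limit} holds for $\zeta S^{-1}M_s$, and the remaining
arguments are unchanged.
\end{remark}

\section{Accuracy and the choice of the parameter}\label{sec:acc}

By Corollary~\ref{cor:iff}, the choice $\gamma=h^{-1}$ makes the solver robust
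for all $\nu\le1$. We now examine what such choices do to the solution. Let
$\mathcal E=\mathcal E(\nu,\gamma,h)=\|\bu^\circ-\bu_h\|$ be the error of
\eqref{eq:fem} for the vortex problem. Part~(a) of the next theorem is the
usual energy estimate, and part~(b) is a converse.

\begin{theorem}\label{thm:err}
{\rm(a)} For any wind, if the solution of \eqref{eq:oseen} has $H^2$ velocity
and pressure, then
\[
 \|\nabla(\bu-\bu_h)\|\lesssim(\nu_h/\nu)^{1/2}(\|\bu\|_2+\|p\|_2).
\]
{\rm(b)} There is an absolute constant $\mathcal E_0\in(0,1)$ such that
$\mathcal E\le\mathcal E_0$ implies $\nu_h\lesssim\nu\mathcal E$.

\noindent Consequently, $\mathcal E\to0$ if and only if $\nu_h/\nu\to0$.
\end{theorem}

\begin{proof}
(a) Normalize $\|\bu\|_2+\|p\|_2=1$. Let $\bu_I=I_h\bu$, let $p_I$ be $I_hp$
minus its mean, and put $\be=\bu_h-\bu_I$ and $q=p_h-p_I$. From \eqref{eq:fem},
\begin{equation}\label{eq:err}
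 \|\be\|_*^2+\sigma^{-1}s(q,q)=a_\gamma(\bu-\bu_I,\be)-(p-p_I,\dv\be)
 -(\dv\bu_I,q)-\sigma^{-1}s(p_I,q).
\end{equation}
We have $\|\bu-\bu_I\|_*\lesssim\sigma^{1/2}h$. By skew-symmetry,
Lemma~\ref{lem:split} and \eqref{eq:par}, the convection term and the second
term are bounded by a multiple of
$h^2\|\nabla\be\|\lesssim\sigma^{-1/2}h\|\be\|_*$. By \eqref{eq:s},
\[
 |(\dv\bu_I,q)|=|(\bu-\bu_I,\nabla q)|\lesssim h\,s(q,q)^{1/2},\qquad
 s(p_I,p_I)\lesssim h^2 .
\]
Young's inequality gives $\nu\|\nabla\be\|^2\le\|\be\|_*^2\lesssim\nu_h$.
Finally, $\|\nabla(\bu-\bu_I)\|^2\lesssim h^2\le\nu_h/\nu$.

(b) The field $\bu^\circ$ lies in none of the spaces $\bV_h$, and only finitely
many grids are coarser than a given one. By choosing $\mathcal E_0$ small we
can thus ensure that $h$ is small and $\|\bu_h\|\gtrsim1$. Now put
$\be=\bu^\circ-\bu_h$. Testing \eqref{eq:fem} with $(\bu_h,p_h)$ and
rearranging gives
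\begin{equation}\label{eq:diss}
 \|\be\|_*^2+\sigma^{-1}s(p_h,p_h)=\nu(\nabla\be,\nabla\bu^\circ)
 =-\nu(\be,\Delta\bu^\circ)\lesssim\nu\mathcal E .
\end{equation}
By Lemma~\ref{lem:split},
$\|\be\|_*^2\ge\sigma\|\dv\bu_h\|^2\gtrsim\sigma h^2\|\bu_h\|^2$. Hence
$\sigma h^2\lesssim\nu\mathcal E$, which settles the case $\sigma\ge1$.

If $\sigma<1$, take $\bv=I_h\nabla p^\circ\in\bV_h$. The momentum equations and
\eqref{eq:diss} give
\[
 |(\nabla(p^\circ-p_h),\bv)|=|a_\gamma(\be,\bv)|
 \lesssim\|\be\|_*+\|\be\|\lesssim\mathcal E^{1/2}.
\]
Since $(\nabla p^\circ,\bv)\gtrsim1$ for small $h$, it follows that
$\|\nabla p_h\|\gtrsim1$ if $\mathcal E_0$ is small. Then \eqref{eq:s} and
\eqref{eq:diss} give $h^2/\sigma\lesssim\nu\mathcal E$.
\end{proof}

For $\gamma=0$ one has $\nu_h\simeq h^2/\nu$, while for $\gamma\simeq1$ one has
$\nu_h\simeq h^2$. This is consistent with the gain in accuracy that
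\cite{HO} reports for $Q_1$ elements when $\gamma$ is raised from $0$ to $0.1$.
We can now optimize the iteration count over all parameters that preserve
accuracy.

\begin{theorem}\label{thm:main}
Let $\Pe=h/\nu$.

{\rm(a)} Consider any sequence of pairs $(\nu,h)$. There is a choice of
$\gamma$ with $\mathcal E\to0$ if and only if $h^2/\nu\to0$. There is a choice
with $\mathcal E\to0$ and $k_*$ bounded if and only if $\Pe\to0$.

{\rm(b)} Fix $\Pe\ge2$ and $0<\tol\le\mathcal E_0$. For all sufficiently small
$h$, depending on $\Pe$ and $\tol$, and for $\nu=h/\Pe$,
\[
 \frac{\Pe}{\log\Pe}\;\lesssim\;
 \min\bigl\{k_*(\nu,\gamma,h):\ \gamma\ge0,\
 \mathcal E(\nu,\gamma,h)\le\tol\bigr\}
 \;\lesssim\;\frac{\Pe}{\tol^2}\log\frac{\Pe}{\tol}.
\]
\end{theorem}

\begin{proof}
If $\nu_h\le t\nu$, then $\sigma\le t\nu/h^2$, and therefore
\begin{equation}\label{eq:trade}
 \varepsilon=\sigma(\nu+\nu_h)\le t(1+t)\,\Pe^{-2}.
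\end{equation}

(a) The first statement follows from Theorem~\ref{thm:err}, since
$\nu_h\ge2h^2$ with equality for $\sigma=1$. If $\mathcal E\to0$ and $k_*$ is
bounded, then \eqref{eq:trade} holds with $t\to0$, while $\varepsilon$ stays
away from zero by Corollary~\ref{cor:iff}. Hence $\Pe\to0$. Conversely, the
choice $\sigma=\nu^{-1}$ gives $\varepsilon\ge1$ and $\nu_h/\nu\le2\,\Pe^2$.

(b) If $\mathcal E\le\tol$, then Theorem~\ref{thm:err}(b) and \eqref{eq:trade}
give $\varepsilon\le C_2\Pe^{-2}$ with an absolute constant $C_2$. Apply
Theorem~\ref{thm:lower} with the largest $n\ge2$ such that
$(n\log n)^2\le c_*\Pe^2/C_2$. This $n$ satisfies $n\gtrsim\Pe/\log\Pe$. If
there is no such $n$, then $\Pe\lesssim1$ and the bound $k_*\ge1$ suffices.

For the upper bound take $\gamma=t\nu/h^2$ with $t=c_3\tol^2$. For small $h$,
\[
 \nu_h/\nu\le h^2+t+h^2\Pe^2/t\le2t .
\]
By Theorem~\ref{thm:err}(a), $\mathcal E\le\tol$ if the absolute constant
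$c_3\le1$ is small enough. Since $\gamma h=t/\Pe$, Theorem~\ref{thm:upper}
completes the proof.
\end{proof}

The lower bound asks for accuracy on one problem only. The parameter used for
the upper bound gives an error $O(\tol)$ for every wind and every solution with
$\|\bu\|_2+\|p\|_2\lesssim1$. By part~(a), convergence for the vortex problem
needs $\gg\nu^{-1}$ unknowns, whereas convergence together with a bounded
worst-case count needs $\gg\nu^{-2}$.

\begin{remark}
The obstruction depends on the element. Consider the vortex problem with
$Q_2$--$Q_2$ elements, where $\Pi$ projects onto elementwise polynomials of
degree one, and assume \eqref{eq:infsup} as in~\cite{HO}. For small $h$, take
$\bu_I=\nabla^\perp\psi_h$, where $\psi_h$ is a $C^1$ biquadratic spline
quasi-interpolant of $\psi^\circ$. Then $\bu_I$ is a discrete velocity with
$\dv\bu_I=0$ and
$\|\bu^\circ-\bu_I\|+h\|\nabla(\bu^\circ-\bu_I)\|\lesssim h^2$. Since
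$s(p_I,p_I)\lesssim h^4$, identity \eqref{eq:err} gives
$\|\nabla(\bu^\circ-\bu_h)\|\lesssim h+h^2/\nu$ for every $\gamma$. With
$\gamma=\nu^{-1}$ and \eqref{eq:HO}, the condition $h^2/\nu\to0$ then suffices
for both accuracy and a bounded count.
\end{remark}

\section{Conclusions}\label{sec:con}

For $Q_1$--$Q_1$ elements on uniform grids of the square, the preconditioner
of~\cite{HO} is robust under a weaker condition on $\gamma$ than \eqref{eq:HO}
suggests, and we have identified that condition exactly. The improvement comes
from numerical dissipation, which also spoils the computed velocity. At a fixed
mesh P\'eclet number $\Pe\ge2$ and on sufficiently fine grids, the best
worst-case count among accurate choices of $\gamma$ is of order $\Pe$ up to
logarithms. These worst-case statements do not contradict the low counts
observed in~\cite{HO} for two particular flows.

Several questions remain open. The threshold $h_n$ in Theorem~\ref{thm:lower}
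comes from a compactness argument and is not explicit. For a fixed value such
as $\gamma=0.1$ we therefore know that $k_*\to\infty$ as $\nu,h\to0$ and that
$k_*=O(h^{-1}\log h^{-1})$, but we have not determined the rate. A factor
$\log^2\Pe$ separates the bounds in Theorem~\ref{thm:main}(b). Unstructured
meshes and three dimensions are not covered.

\begin{thebibliography}{99}\small

\bibitem{BS92} I.~Babu\v{s}ka and M.~Suri, \emph{Locking effects in the finite
element approximation of elasticity problems}, Numer. Math., 62 (1992),
pp.~439--463.

\bibitem{Ba51} T.~Bang, \emph{A solution of the ``plank problem''}, Proc. Amer.
Math. Soc., 2 (1951), pp.~990--993.

\bibitem{BO06} M.~Benzi and M.~A. Olshanskii, \emph{An augmented
Lagrangian-based approach to the Oseen problem}, SIAM J. Sci. Comput., 28
(2006), pp.~2095--2113.

\bibitem{BO11} M.~Benzi and M.~A. Olshanskii, \emph{Field-of-values convergence
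analysis of augmented Lagrangian preconditioners for the linearized
Navier--Stokes problem}, SIAM J. Numer. Anal., 49 (2011), pp.~770--788.

\bibitem{BOW11} M.~Benzi, M.~A. Olshanskii, and Z.~Wang, \emph{Modified
augmented Lagrangian preconditioners for the incompressible Navier--Stokes
equations}, Internat. J. Numer. Methods Fluids, 66 (2011), pp.~486--508.

\bibitem{Bl21} J.~Blechta, \emph{Stability of linear GMRES convergence with
respect to compact perturbations}, SIAM J. Matrix Anal. Appl., 42 (2021),
pp.~436--447; arXiv:2005.12960.

\bibitem{BDG06} P.~B. Bochev, C.~R. Dohrmann, and M.~D. Gunzburger,
\emph{Stabilization of low-order mixed finite elements for the Stokes
equations}, SIAM J. Numer. Anal., 44 (2006), pp.~82--101.

\bibitem{Ch83} F.~Chatelin, \emph{Spectral Approximation of Linear Operators},
Academic Press, New York, 1983.

\bibitem{DB04} C.~R. Dohrmann and P.~B. Bochev, \emph{A stabilized finite
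element method for the Stokes problem based on polynomial pressure
projections}, Internat. J. Numer. Methods Fluids, 46 (2004), pp.~183--201.

\bibitem{GPS96} A.~Greenbaum, V.~Pt\'ak, and Z.~Strako\v{s}, \emph{Any
nonincreasing convergence curve is possible for GMRES}, SIAM J. Matrix Anal.
Appl., 17 (1996), pp.~465--469.

\bibitem{GC90} P.~M. Gresho and S.~T. Chan, \emph{On the theory of
semi-implicit projection methods for viscous incompressible flow and its
implementation via a finite element method that also introduces a nearly
consistent mass matrix. Part~2}, Internat. J. Numer. Methods Fluids, 11 (1990),
pp.~621--659.

\bibitem{HO} Y.~He and M.~Olshanskii, \emph{A preconditioner for the grad-div
stabilized equal-order finite elements discretizations of the Oseen problem},
arXiv:2407.07498, 2024.

\bibitem{HR13} T.~Heister and G.~Rapin, \emph{Efficient augmented
Lagrangian-type preconditioning for the Oseen problem using grad-div
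stabilization}, Internat. J. Numer. Methods Fluids, 71 (2013), pp.~118--134.

\bibitem{JJLR14} E.~W. Jenkins, V.~John, A.~Linke, and L.~G. Rebholz, \emph{On
the parameter choice in grad-div stabilization for the Stokes equations}, Adv.
Comput. Math., 40 (2014), pp.~491--516.

\bibitem{LT04} J.~Liesen and P.~Tich\'y, \emph{The worst-case GMRES for normal
matrices}, BIT, 44 (2004), pp.~79--98.

\bibitem{MH78} D.~S. Malkus and T.~J.~R. Hughes, \emph{Mixed finite element
methods---reduced and selective integration techniques: a unification of
concepts}, Comput. Methods Appl. Mech. Engrg., 15 (1978), pp.~63--81.

\bibitem{Mo97} I.~Moret, \emph{A note on the superlinear convergence of GMRES},
SIAM J. Numer. Anal., 34 (1997), pp.~513--516.

\bibitem{MT97} F.~Murat and L.~Tartar, \emph{$H$-convergence}, in Topics in the
Mathematical Modelling of Composite Materials, Birkh\"auser, Boston, 1997,
pp.~21--43.

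\bibitem{OR04} M.~A. Olshanskii and A.~Reusken, \emph{Grad-div stabilization
for Stokes equations}, Math. Comp., 73 (2004), pp.~1699--1718.

\bibitem{OZ22} M.~A. Olshanskii and A.~Zhiliakov, \emph{Recycling augmented
Lagrangian preconditioner in an incompressible fluid solver}, Numer. Linear
Algebra Appl., 29 (2022), e2415.

\end{thebibliography}
\end{document}
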